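\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vxi}{\bm{\xi}}

\title{Concentration of Empirical KL with Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalizing flows give stochastic neural networks expressive weight
distributions, but their KL divergence to the prior has to be estimated by
sampling. Huang et al.\ (2020) state a Bernstein-type bound for the quadratic
term of this estimate when the flow is Lipschitz. Their argument combines
Gaussian concentration, Orlicz norms and Bernstein's inequality. We show that
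none of these is needed. After rescaling, the quadratic term lies below a
weighted average of the squared noise coordinates and the constant $1$. The
bound then follows from Jensen's inequality, Markov's inequality and a
one-dimensional Gaussian integral. The proof improves the constants, and it
covers small Lipschitz constants, where the original argument has a gap.
\end{abstract}

\section{Introduction}
A PAC-Bayes bound for a stochastic neural network depends on the
Kullback--Leibler (KL) divergence between a posterior and a prior over the
weights. When both are Gaussian, as in \citet{dziugaite2017}, the divergence
has a closed form. \citet{huang2020} instead take the posterior to be a
normalizing flow and estimate the divergence from samples. Their main
theoretical result, Theorem~3, bounds the upper tail of the quadratic term of
this estimate.\footnote{We follow the numbering of the arXiv version.
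Theorems~1 and~2 there are PAC-Bayes bounds quoted from earlier work.}

The only earlier proof of this result that we know of is the original one. It
imports three theorems: Gaussian concentration for Lipschitz functions, an
inequality for ratios of Gamma functions, and Bernstein's inequality. Three
further lemmas convert between tails, moments and Orlicz norms. Existing tools
can shorten parts of this chain. \citet{pinelis2022}, for instance, passes from
an Orlicz norm to a tail bound without using moments, but the norm must still
be estimated first. The exponential integrability inequality of
\citet{aida1994} treats the square of a Lipschitz function directly, and with a
better dependence on the dimension, but it rests on the logarithmic Sobolev
inequality.

We observe that the constant in the theorem already contains the dimension, so
a dimension-free concentration inequality is more than the statement requires.
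It is enough to compare the flow with one coordinate of its noise. This note
makes two contributions.
\begin{enumerate}
\item We prove Theorem~3 of \citet{huang2020} from first principles, under the
same hypotheses and with smaller constants. The proof consists of one convexity
comparison and one application of Markov's inequality.
\item We show that an intermediate estimate in the original proof is false for
small Lipschitz constants. Our proof establishes that the theorem is
nevertheless true as printed.
\end{enumerate}

The ingredients are classical, and only their combination for this theorem is
ours. \citet{wiese2019} bound the tails of a Lipschitz generator through its
linear growth, and reduce to one noise coordinate by a union bound. We make that
reduction by convexity, the device that \citet[Section~5]{hoeffding1963} uses
for averages of dependent variables. Controlling a moment generating function
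through $e^u-1-u$ goes back at least to \citet{bennett1962}; see also
\citet[proof of Theorem~2.10]{boucheron2013} and \citet{pinelis2022}.

\section{Background}
Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm,
$\vxi=(\xi_1,\dots,\xi_d)\sim\gN(\mathbf{0},\bm{I})$, and $Z\sim\gN(0,1)$.

\subsection{Empirical KL of a flow}
\label{sec:setup}
Let $\vg:\R^d\to\R^d$ be an $L_0$-Lipschitz bijection, and write
\[
g=\frac{\|\vg(\vxi)\|}{\sqrt2},\qquad
L=\frac{L_0}{\sqrt2},\qquad
a=\|\vg^{-1}(\mathbf{0})\|,\qquad
s=L^2(\sqrt d+a)^2 .
\]
Since $\vg$ is not constant, $s>0$. If $\vg$ is a diffeomorphism, $q$ is the
law of $\vg(\vxi)$ and $p$ is the standard Gaussian prior, a change of
variables gives
\[
\KL(q\|p)=-\frac d2-\E\log\left|\det\frac{\partial\vg(\vxi)}{\partial\vxi}\right|+\E[g^2].
\]
For a volume preserving flow only the last term is unknown. It is estimated by
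$\bar g^2=\frac1K\sum_{k=1}^K g_k^2$, where $g_1,\dots,g_K$ are independent
copies of $g$.

\subsection{The Orlicz norm approach}
\label{sec:orlicz}
This subsection is for comparison and is not used in our proof. With
$\|Y\|_{\psi_j}=\inf\{t>0:\E\exp(|Y|^j/t^j)\le2\}$, the original argument aims
to show that $\|g^2\|_{\psi_1}\le C$, where
\begin{equation}
\label{eq:C}
C=\left(6L^2+\frac{L}{\sqrt{\log2}}\,(\sqrt d+a)\right)^2,
\end{equation}
and then applies Bernstein's inequality.

\paragraph{Limitation at small $L$.}
The term $6L^2$ comes from Lemma~5 of \citet{huang2020}, which bounds a
$\psi_2$ norm. The calculation in that lemma yields $\sqrt6L$, and this is at
most $6L^2$ only if $L\ge1/\sqrt6$. The estimate $\|g^2\|_{\psi_1}\le C$ can
itself fail. Take $d=1$, $L=1/100$ and $\vg(x)=\sqrt2Lx$. Then $g^2=L^2Z^2$ and
$C=(0.06+1/\sqrt{\log 2})^2L^2<2L^2$, so $\E\exp(g^2/C)=\infty$. A proof for
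all $L$ therefore cannot go through this estimate.

\section{Concentration of empirical KL via convexity}
We use the Lipschitz assumption once, to compare $\vxi$ with the point that the
flow sends to the origin:
\begin{equation}
\label{eq:growth}
g=\frac{\|\vg(\vxi)-\vg(\vg^{-1}(\mathbf{0}))\|}{\sqrt2}
\le L\,\|\vxi-\vg^{-1}(\mathbf{0})\|\le L\,(\|\vxi\|+a).
\end{equation}
By convexity, this places $g^2/s$ below a weighted average of
$\xi_1^2,\dots,\xi_d^2$ and $1$. Under any nondecreasing convex test function,
such an average has no larger expectation than the single variable $Z^2$. The
problem thus becomes one-dimensional, and we obtain the following bound. See
Appendix~\ref{app:proof} for the complete proof.

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $c=\frac43L^2(\sqrt d+a)^2$ and
let $C$ be as in Equation~\ref{eq:C}. For every integer $K\ge1$ and every
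$\epsilon>0$,
\[
\sP\left(\bar g^2-\E[g^2]>\epsilon\right)
\le\exp\left(-\frac{K\epsilon^2}{2(3c^2+c\epsilon)}\right)
\le\exp\left(-\frac{K\epsilon^2}{2(4C^2+C\epsilon)}\right).
\]
\end{theorem}

The inequality between the outer terms is Theorem~3 of \citet{huang2020}. Note
that the proof needs only Equation~\ref{eq:growth} and the fact that each
$\xi_i$ is standard normal. It does not even use the independence of the
coordinates of $\vxi$.

\section{Conclusion}
We gave an elementary proof of the concentration bound for the empirical KL of
a Lipschitz flow. The bound is a consequence of the linear growth of the flow
and of convexity, and it holds as originally stated for every Lipschitz
constant.

\begin{thebibliography}{9}

\bibitem[Aida et~al.(1994)]{aida1994}
Aida, S., Masuda, T., and Shigekawa, I. (1994).
Logarithmic Sobolev inequalities and exponential integrability.
\emph{Journal of Functional Analysis}, 126:83--101.

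\bibitem[Bennett(1962)]{bennett1962}
Bennett, G. (1962).
Probability inequalities for the sum of independent random variables.
\emph{Journal of the American Statistical Association}, 57:33--45.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press.

\bibitem[Dziugaite and Roy(2017)]{dziugaite2017}
Dziugaite, G.~K. and Roy, D.~M. (2017).
Computing nonvacuous generalization bounds for deep (stochastic) neural
networks with many more parameters than training data.
In \emph{Uncertainty in Artificial Intelligence}.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Huang et~al.(2020)]{huang2020}
Huang, C.-W., Touati, A., Vincent, P., Dziugaite, G.~K., Lacoste, A., and
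Courville, A. (2020).
Stochastic neural network with Kronecker flow.
In \emph{Artificial Intelligence and Statistics}, PMLR 108:4184--4194.
arXiv:1906.04282.

\bibitem[Pinelis(2022)]{pinelis2022}
Pinelis, I. (2022).
Improved concentration bounds for sums of independent sub-exponential random
variables. arXiv:2208.06037.

\bibitem[Wiese et~al.(2019)]{wiese2019}
Wiese, M., Knobloch, R., and Korn, R. (2019).
Copula \& marginal flows: Disentangling the marginal from its joint.
arXiv:1907.03361.

\end{thebibliography}

\appendix

\section{Derivation of the tail bound}
\label{app:proof}
Write $X=g^2/s$. Section~\ref{app:comparison} compares $X$ with $Z^2$, and
Section~\ref{app:main} deduces the theorem.

\subsection{Comparison with one Gaussian coordinate}
\label{app:comparison}

\begin{lemma}
\label{lem:comparison}
If $h:[0,\infty)\to[0,\infty)$ is nondecreasing and convex, then
$\E[h(X)]\le\E[h(Z^2)]$.
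\end{lemma}

\begin{proof}
Let $\theta=\sqrt d/(\sqrt d+a)\in(0,1]$. By Equation~\ref{eq:growth} and the
convexity of the square,
\[
X\le\left(\theta\,\frac{\|\vxi\|}{\sqrt d}+(1-\theta)\right)^2
\le\sum_{i=1}^d\frac\theta d\,\xi_i^2+(1-\theta)\cdot1 .
\]
The weights on the right sum to one, and each $\xi_i$ has the law of $Z$. Hence
$\E[h(X)]\le\theta\,\E[h(Z^2)]+(1-\theta)h(1)$. Finally,
$h(1)=h(\E[Z^2])\le\E[h(Z^2)]$ by Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Let $0<\lambda<1/2$. The function $h(u)=e^{\lambda u}-1-\lambda u$ is
nonnegative, nondecreasing and convex on $[0,\infty)$. Using
$\log y\le y-1$, and then Lemma~\ref{lem:comparison} with the Gaussian integral
$\E[e^{\lambda Z^2}]=1/\sqrt{1-2\lambda}$, we get
\[
\log\E\big[e^{\lambda(X-\E[X])}\big]
\le\E[h(X)]
\le\frac{\sqrt{1-2\lambda}}{1-2\lambda}-1-\lambda
\le\frac{2\lambda^2}{1-2\lambda},
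\]
where the last step uses $\sqrt{1-2\lambda}\le1-\lambda$.

Now set $t=\epsilon/s$ and choose $\lambda=t/(2t+8)$, so that
$2\lambda/(1-2\lambda)=t/4$. Markov's inequality for
$\exp\big(\lambda\sum_k(g_k^2/s-\E[X])\big)$ and the independence of the $g_k$
give
\[
\sP\left(\bar g^2-\E[g^2]>\epsilon\right)
\le\exp\left(-K\lambda t+\frac{K\lambda t}{4}\right)
=\exp\left(-\frac{3Kt^2}{8(t+4)}\right)
=\exp\left(-\frac{K\epsilon^2}{2(3c^2+c\epsilon)}\right),
\]
since $c=4s/3$. This is the first inequality of the theorem. The second holds
because $\log2<3/4$, which gives $C\ge s/\log2>c$. \qed

\end{document}
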